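Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# ON THE KAPLAN–RUBINSHTEIN THEOREM

This note gives a short proof of the two criteria of Kaplan and Rubinshtein [1] for finitely many concave, possibly nondifferentiable, constraints on an open convex subset of $R^m$ to admit Lagrange multipliers for every concave objective. Both criteria are obtained by separating a point from a convex cone.

**Problem I.** Let $G\subset R^m$ be open and convex, let $X^0\subset G$ be convex (not necessarily closed), and let $f,g^1,\dots,g^n:G\to R$ be concave. Maximize $f$ over

$$\Omega=\bigcap_{j=0}^nX^j,\qquad\text{where } X^j=\{x\in G:\ g^j(x)\ge0\},\quad j=1,\dots,n.$$

Write $\Phi(x,y)=f(x)+\sum_j y_jg^j(x)$ for the Lagrange function on $X^0\times R^n_+$. A pair $(x^0,y)$ is a **saddle point** if $\Phi(x,y)\le\Phi(x^0,y)\le\Phi(x^0,y')$ for all $x\in X^0$, $y'\ge0$. For $x^0\in\Omega$ we have $\min_{y'\ge0}\Phi(x^0,y')=f(x^0)$, so this amounts to

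$$f(x)+\sum_{j=1}^n y_jg^j(x)\le f(x^0)\quad\text{for all }x\in X^0. \tag{1}$$

Inequality (1) implies that $x^0$ is optimal. As in [1], the converse is called assertion (!): *if $x^0$ is optimal in problem I, then (1) holds for some $y\ge0$.*

Sufficient conditions for (!) go back to Kuhn and Tucker [2] and Slater [3]. Necessary and sufficient conditions in terms of iterated tangent cones were found in [1], and the proof there is the only earlier one known to me. It replaces problem I by a succession of conic problems until the optimal set becomes affine. It then factors that set out, obtains multipliers by a limiting argument, and carries them back. Necessity is argued separately.

Here these steps are replaced by a comparison of two fixed cones: the linear objectives for which $x^0$ is optimal, and those for which it has multipliers. That (!) for all $f$ means equality of these cones is a form of the known basic constraint qualification ([4], Ch. VII). The maximal orthonormal sequence used to compare them is the device of lexicographic separation (Hammer [5], Klee [6]), and is akin to the facial reduction of Borwein and Wolkowicz [7]. The closest later work is that of Liu and Pataki [8], who characterize closedness of a linear image of a closed convex cone by facial reduction sequences, and of Roshchina and Tunçel [9], who study iterated tangent cones under the name of lexicographic tangents. What is offered here is the combination of these ideas into a short proof. No result of [1] or [4–9] is assumed. We now fix the notation.

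For a convex set $X$ and $z\in X$, the **limiting cone** $X_z$ is the closure of
$$K_z(X)=\{z+t(x-z):\ x\in X,\ t>0\}.$$
A **chain** of $X$ is a sequence $\sigma=(x^0,\dots,x^r)$, $r\ge0$, with $x^0\in X$, $x^1\in X_{x^0}$, $x^2\in (X_{x^0})_{x^1}$, and so on. We put $X_\sigma=(\cdots(X_{x^0})_{x^1}\cdots)_{x^r}$. A chain of $X$ is also a chain of every larger convex set.

For a concave $g:G\to R$ and $z\in G$, the **support function** at $z$ is
$$g_z(x)=g(z)+\lim_{t\to+0}\frac{g(z+t(x-z))-g(z)}{t},\qquad x\in R^m.$$
Its iterates $g_\sigma=g_{x^0\dots x^r}$ are formed in the same way as $X_\sigma$. The **linearized cone** along a chain $\sigma$ of $\Omega$ is\*

$$L_\sigma=\{x\in X^0_\sigma:\ g^j_\sigma(x)\ge0,\ j\in J_\sigma\},$$
$$J_\sigma=\{j:\ g^j(x^0)=g^j_{x^0}(x^1)=\dots=g^j_{x^0\dots x^{r-1}}(x^r)=0\}.$$

Finally, $S^+=\{a:\langle a,x\rangle\ge0\text{ for all }x\in S\}$ is the **dual cone** of a set $S$, and $\sigma^\perp$ is the subspace orthogonal to all members of $\sigma$.

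We use only the following elementary facts ([10], §§ 10, 11, 14, 23). Two disjoint nonempty convex sets in a finite-dimensional space can be weakly separated by a nonzero linear function. A closed convex cone $K$ with vertex $0$ satisfies $K^{++}=K$. A finite concave function on an open convex set is continuous. The function $g_z$ is finite and concave on $R^m$, and $g_z\ge g$ on $G$.

**Lemma 1.** *If $\sigma$ is a chain of a convex set $X$ and $x^0=0$, then $X_\sigma=(X^+\cap\sigma^\perp)^+$.*

**Proof.** The first limiting cone $X_{x^0}$ is the closed convex cone generated by $X$, so its dual is $X^+$. If $C$ is a closed convex cone with vertex $0$ and $z\in C$, then $K_z(C)=C+Rz$. Hence $C_z$ is again such a cone, and $(C_z)^+=C^+\cap z^\perp$. By induction $(X_\sigma)^+=X^+\cap\sigma^\perp$, and it remains to take duals. ∎

The next lemma is the familiar exactness of linearization under Slater's condition. It contains Lemma 1 of [1]. We shall apply it only to auxiliary systems.

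**Lemma 2.** *If some $x^*\in X^0$ satisfies $g^j(x^*)>0$ for all $j$, then $\Omega_\sigma=L_\sigma$ for every chain $\sigma$ of $\Omega$.*

**Proof.** First let $\sigma$ consist of one point $z$. The set $L_z$ is a closed cone with vertex $z$ and contains $\Omega$, so $\Omega_z\subset L_z$.

Conversely, let $w\in K_z(X^0)$ satisfy $g^j_z(w)>0$ for all $j\in J_z$. Then $z+t(w-z)\in\Omega$ for small $t>0$, the constraints with $j\notin J_z$ holding by continuity. Thus $w\in\Omega_z$. Since the $g^j_z$ are continuous, $\Omega_z$ contains every $w\in X^0_z$ satisfying the same strict inequalities. For $x\in L_z$ and $0<\varepsilon<1$, the point $(1-\varepsilon)x+\varepsilon x^*$ is of this kind, because $g^j_z(x^*)\ge g^j(x^*)>0$. Letting $\varepsilon\to0$ gives $x\in\Omega_z$.

So $\Omega_z$ is the feasible set of the system $x\in X^0_z$, $g^j_z(x)\ge0$ $(j\in J_z)$. This system satisfies the hypothesis with the same $x^*$, and induction on $r$ finishes the proof. ∎

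When $0\in\Omega$, put

$$M=\Big\{a\in R^m:\ \text{for some }y\ge0,\ \ \sum_j y_jg^j(x)\le\langle a,x\rangle\ \text{ for all }x\in X^0\Big\}.$$

This is a convex cone, not necessarily closed, and $0\in M\subset\Omega^+$.

**Lemma 3.** *Let $x^0=0\in\Omega$.*

*(a) Assertion (!) holds at $x^0$ for every concave $f$ if and only if $M=\Omega^+$.*

*(b) For every chain $\sigma$ of $\Omega$ starting at $x^0$ we have $L_\sigma=(M\cap\sigma^\perp)^+$.*

**Proof.** (a) For $f(x)=-\langle a,x\rangle$, optimality of $0$ means $a\in\Omega^+$, and solvability of (1) means $a\in M$. This proves "only if".

Now let $0$ be optimal for an arbitrary concave $f$. Separate the open convex set $\{(x,s):x\in G,\ s<f(x)-f(0)\}$ from $\Omega\times\{0\}$. The origin lies in the closures of both, so some linear function $\langle a,x\rangle+\lambda s$ is negative on the first set and nonnegative on the second. The point $(0,-1)$ shows that $\lambda>0$, and we scale to $\lambda=1$. Then $a\in\Omega^+$ and $f(x)+\langle a,x\rangle\le f(0)$ on $G$. If $M=\Omega^+$, then $a\in M$, which gives (1).

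(b) Consider the convex set
$$Z=\{(x,s)\in X^0\times R^n:\ g^j(x)-s_j\ge0,\ j=1,\dots,n\}.$$
Since $\Omega\times\{0\}\subset Z$, the points $(x^k,0)$ form a chain $\tau$ of $Z$. All the inequalities defining $Z$ are strict at $x=0$, $s=(-1,\dots,-1)$. Lemma 2 therefore gives
$$Z_\tau=\{(x,s)\in X^0_\sigma\times R^n:\ g^j_\sigma(x)-s_j\ge0,\ j\in J_\sigma\}.$$
Thus $x\in L_\sigma$ exactly when $(x,0)\in Z_\tau$. By Lemma 1, this means that $\langle a,x\rangle\ge0$ whenever $(a,-y)\in Z^+$ and $a\in\sigma^\perp$. But $(a,-y)\in Z^+$ says precisely that $y\ge0$ (let $s_j\to-\infty$) and $\sum_j y_jg^j(x')\le\langle a,x'\rangle$ for all $x'\in X^0$. So the vectors $a$ in question are those of $M\cap\sigma^\perp$. ∎

**Theorem 1** (Kaplan–Rubinshtein). *Let $\sup_G g^j>0$ for $j=1,\dots,n$. Then (!) holds for every concave $f$ if and only if*

$$\bigcap_{j=0}^nX^j_\sigma=\Omega_\sigma\quad\text{for every chain }\sigma\text{ of }\Omega. \tag{2}$$

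**Proof.** Apply Lemma 2 to the single constraint $g^j\ge0$, with $G$ in place of $X^0$. It shows that $X^j_\sigma=\{x:g^j_\sigma(x)\ge0\}$ for $j\in J_\sigma$, and that $X^j_\sigma=R^m$ for the other $j\ge1$. Hence (2) can be written as

$$L_\sigma=\Omega_\sigma\quad\text{for every chain }\sigma\text{ of }\Omega. \tag{3}$$

Fix $x^0\in\Omega$ and translate it to the origin. By Lemma 3(a), it is enough to show that $M=\Omega^+$ if and only if $L_\sigma=\Omega_\sigma$ for the chains starting at $0$. For these chains Lemmas 3(b) and 1 give

$$L_\sigma=(M\cap\sigma^\perp)^+,\qquad \Omega_\sigma=(\Omega^+\cap\sigma^\perp)^+. \tag{4}$$

**Sufficiency.** Assume (3), and suppose that $a\in\Omega^+\setminus M$. Among the chains $\sigma=(0,x^1,\dots,x^r)$ of $\Omega$ in which $x^1,\dots,x^r$ are orthonormal and orthogonal to $a$, choose a longest one; $r=0$ is allowed. Inside the space $\sigma^\perp$, separate the point $a$ from the convex cone $M\cap\sigma^\perp$. This gives a unit vector $u\in\sigma^\perp$ with

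$$\langle a,u\rangle\le0\le\langle b,u\rangle\quad\text{for all }b\in M\cap\sigma^\perp.$$

By (4) and (3), $u\in L_\sigma=\Omega_\sigma$. Since $a\in\Omega^+\cap\sigma^\perp$, the second formula in (4) yields $\langle a,u\rangle\ge0$. Thus $\langle a,u\rangle=0$, and $(0,x^1,\dots,x^r,u)$ is a longer chain of the same kind. This contradiction shows that $M=\Omega^+$.

**Necessity.** If $M=\Omega^+$, the two right-hand sides in (4) are identical. ∎

The hypothesis $\sup_G g^j>0$ served only to turn (2) into (3). We have therefore also proved the second criterion of [1], which does without it.

**Theorem 2** (Kaplan–Rubinshtein). *In problem I, assertion (!) holds for every concave $f$ if and only if $L_\sigma=\Omega_\sigma$ for every chain $\sigma$ of $\Omega$.*

The argument treats each $x^0$ separately. Moreover, the vector $a$ in it is nonzero, so at most $m-1$ orthonormal vectors are orthogonal to $a$. This gives the following refinement.

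**Corollary.** *Fix $x^0\in\Omega$. Assertion (!) holds at $x^0$ for every concave $f$ if and only if $L_\sigma=\Omega_\sigma$ for those chains $\sigma=(x^0,\dots,x^r)$ of $\Omega$ in which $r\le m-1$ and the vectors $x^1-x^0,\dots,x^r-x^0$ are orthonormal.*

---

\* This is the cone numbered (4) in [1]. Only the last equality in the definition of $J_\sigma$ is printed there, but the construction in [1] discards an index for good once it is inactive, as we do. This reading is forced. For $G=X^0=R$, $g^1(x)=1-x$ and $\sigma=(0,1)$, assertion (!) holds and $\Omega_\sigma=R$, whereas readmitting the index would give the cone $(-\infty,1]$. We also follow the proofs in [1], rather than two misprints of the translation, in including $X^0$ in the intersection $\Omega$ and in taking the closure after forming $K_z(X)$.
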